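# Axonal delay localises receptive fields under Oja's rule and sets a universal ratio of time constants across widely spaced layers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning, axonal propagation delay, receptive field localisation, temporal hierarchy

## Abstract

In Linsker's network, the extent of a receptive field is prescribed by a Gaussian connection density. We remove this density, connect each linear cell uniformly to an infinite lamina, and let the weights follow Oja's Hebbian rule. We prove that distance-dependent axonal delay then creates the receptive field. If the input covariance is isotropic, positive and short-ranged, and decreases smoothly with time lag, learning selects a unique, exponentially localised field for every finite conduction velocity $v$ and every inter-laminar distance $d>0$. Without delay the weights disperse. As $d\to\infty$, the field becomes a Gaussian of variance $dv\theta$, where $\theta$ is a correlation time of the input, and the learned delays form a first-order low-pass filter with time constant $\theta$. Separable inputs with a preferred orientation and spatial frequency give Gabor functions with the same envelope. Finally, we treat an infinite stack of layers, trained in turn, in which each inter-laminar distance is a large multiple of the preceding one. Every layer learns a nearly Gaussian field, and the time constants grow geometrically. If the multiples tend to infinity, the ratio of successive time constants converges to $\lambda\approx1.697$, independently of the input, the velocity and the postsynaptic time constant.

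## 1 Introduction

Linsker (1986) showed that Hebbian plasticity and spontaneous activity can produce structured receptive fields in a layered network. MacKay and Miller (1990) explained this through the eigenfunctions of the input covariance, which Davey et al. (2018b) computed in full. In these models, a Gaussian connection density fixes the position and extent of the field before learning starts. Without that density, the covariance operator of a stationary input is a convolution, whose modes are plane waves. This is a standard objection to linear Hebbian accounts of localised fields, and one motive for sparse coding and nonlinear learning rules (Olshausen and Field, 1996; Brito and Gerstner, 2016).

Davey et al. (2018a) added to Linsker's network a delay proportional to the three-dimensional length of each axon. They found that it acts as a low-pass filter, and proposed that the time constant of this filter should be compatible with that of the postsynaptic potential (PSP). Their connection radius is fixed, however, so the model has no mechanism that brings about such a match.

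There is other evidence that delay can set spatial scales. In simulations of spiking networks, Saam and Eckhorn (2000) found that lateral conduction velocity affects the size of learned receptive fields. Bi and Sun (2026) estimate the diameter of a cortical column as a velocity times a coincidence window. We know of no earlier proof that delay localises linear Hebbian learning. Geometric sequences of time constants appear in the receptive field theory of Lindeberg (2016) and the networks of Sarkar and Howard (2026), where they are imposed by design.

Here we keep the delay and the covariance operator of Davey et al. (2018a), discard the connection density, and replace hard weight bounds by the normalisation of Oja (1982). For positive, isotropic covariances that decrease with lag, we show that any finite velocity localises the weights (Theorem 1). For widely separated layers we find the shape and size of the field, and obtain the matching of time constants as a consequence of learning (Theorem 2). We then follow learning through infinitely many layers of rapidly increasing separation, and show that it produces a geometric hierarchy of time constants with a universal ratio (Theorem 3).

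## 2 Methods

### 2.1 Specification of the network

A postsynaptic cell lies at distance $d>0$ above the origin of a lamina $\mathbb R^2$, and receives synapses from the whole lamina with uniform density. A signal from position $x$ travels at velocity $v$ and arrives with delay

$$\Delta(x)=\sqrt{d^2+|x|^2}\,/\,v. \tag{1}$$

### 2.2 Neuron model

Let $s(x,t)$ be the fluctuation of the presynaptic rate after filtering by the PSP. A cell with weights $w\in L^2(\mathbb R^2)$ has output $\int w(x)s(x,t-\Delta(x))\,dx$.

The input is stationary. Its covariance $C(z,t)$, at separation $z$ and lag $t$, is even in each variable. Write

$$C(z,t)=\int \hat C(z,\omega)e^{i\omega t}d\omega,\qquad S(k,\omega)=\int \hat C(z,\omega)e^{-ik\cdot z}dz\ge0 . \tag{2}$$

We always assume that, for some $\alpha,K_0>0$,

$$\int e^{\alpha|z|}\,|\hat C(z,\omega)|\,dz\le K_0(1+\omega^2)^{-2}. \tag{H}$$

Thus correlations are short-ranged in space and twice differentiable in time. We use two classes of input.

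* The input is **monotone** if $C$ is rotation invariant in $z$, $C\ge0$, and $\partial_tC(z,t)<0$ for $t>0$.
* The input is **tuned** if $C(z,t)=q(z)\kappa(t)$ with $\kappa(0)=1$, and the Fourier transform $\hat q$ attains its maximum only at $\pm k_0$, with non-degenerate Hessian. We allow $k_0=0$, and $q$ may change sign.

The covariance used by Davey et al. (2018a) belongs to both classes. With PSP time constant $\tau_\epsilon$ and an upstream delay time constant $\tau_D$, it is

$$C(z,t)=e^{-|z|^2/2\sigma^2}\;\frac{\tau_\epsilon e^{-|t|/\tau_\epsilon}-\tau_De^{-|t|/\tau_D}}{\tau_\epsilon-\tau_D}. \tag{3}$$

### 2.3 Learning equation

Learning is driven by the covariance of the signals as they arrive at the cell,

$$Q(x,y)=C\big(x-y,\ \Delta(x)-\Delta(y)\big). \tag{4}$$

This kernel defines a bounded self-adjoint operator on $L^2(\mathbb R^2)$. The averaged form of Oja's rule is

$$\dot w=Qw-\langle w,Qw\rangle w,\qquad \|w(0)\|=1, \tag{5}$$

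with solution $e^{tQ}w(0)/\|e^{tQ}w(0)\|$.

Suppose that the top of the spectrum of $Q$ is an isolated eigenvalue. Then the solution converges exponentially to the normalised projection of $w(0)$ on its eigenspace, provided this projection is non-zero. We call the real unit vectors of that eigenspace the **learned fields**.

## 3 Results

We first establish that a learned field exists, then determine its shape, and finally pass it on through further layers. The proofs are in Appendices A, B and C.

### 3.1 Localisation by propagation delay

**Theorem 1.** *Let the input be monotone. For every $d>0$ and $0<v<\infty$, the top of the spectrum of $Q$ is a simple, isolated eigenvalue. The learned field $w$ is, up to sign, positive and radially symmetric about the origin, and $\int e^{\beta|x|}w^2dx<\infty$ for some $\beta>0$.*

*If instead all delays are equal, every solution of Eq. (5) tends weakly to zero.*

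Neighbouring axons directly beneath the cell have almost equal delays, so their correlation survives transmission. Further out, the delay has a gradient and some correlation is lost. The theorem shows that this advantage always suffices to hold the weights in place, however fast the axons are.

### 3.2 Shape and size of the receptive field

Where the delay has gradient $p$, a weight pattern of spatial frequency $\xi$ grows at the rate

$$a(p,\xi)=\int C(z,p\cdot z)e^{-i\xi\cdot z}dz=\int S(\xi-\omega p,\omega)\,d\omega . \tag{6}$$

We say that condition (M) holds if there are $k_0\in\mathbb R^2$ and $\eta,\theta>0$ such that, with $\Lambda=a(0,k_0)$ and $A=-\partial_\xi^2a(0,k_0)$,

$$\begin{aligned}\Lambda-a(p,\xi)&\ge\eta\min\{1,\ |p|^2+\operatorname{dist}(\xi,\pm k_0)^2\}\qquad(|p|\le 1/v),\\ -\partial_p^2a(0,k_0)&=A/\theta^2 .\end{aligned} \tag{M}$$

Both classes of input satisfy (M) (Appendix B.1). A tuned input has $\theta^{-2}=-\kappa''(0)$. A monotone input has $k_0=0$ and

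$$\theta^2=\frac{\int|z|^2C(z,0)\,dz}{-\int|z|^2\partial_t^2C(z,0)\,dz}. \tag{7}$$

**Theorem 2.** *Assume (M), and let $R=\sqrt{dv\theta}$. For all large $d$, the top of the spectrum of $Q$ is an isolated eigenvalue. For any choice of learned fields $w$ there are phases $\varphi$ such that, for every $\beta>0$,*

$$\int e^{\beta|y|}\Big|Rw(Ry)-b\,e^{-|y|^2/2}\cos(Rk_0\cdot y+\varphi)\Big|^2dy\to0\qquad(d\to\infty). \tag{8}$$

*If $k_0\neq0$, then $b=\sqrt{2/\pi}$.*

*If $k_0=0$, then $b=1/\sqrt\pi$, $\varphi\in\{0,\pi\}$, and the eigenvalue is simple. In this case the conclusions hold uniformly as $R\to\infty$ over all $C,d,v$ with $\alpha,K_0,\eta$ fixed and $v$ bounded.*

Delay therefore multiplies the plane wave favoured by Hebbian learning by the envelope $\exp(-|x|^2/2dv\theta)$. For tuned inputs, this envelope does not depend on the spatial covariance at all.

For $k_0=0$, the transfer function of the learned connections is

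$$H(k,\omega)=\frac{\int w(x)e^{-ik\cdot x-i\omega(\Delta(x)-d/v)}dx}{\int w(x)\,dx}.$$

With $\nu=\sqrt{v\theta/d}$, the rescaled delay is

$$\frac{\Delta(Ry)-d/v}{\theta}=\Delta_\nu(y):=\frac{|y|^2}{1+\sqrt{1+\nu^2|y|^2}},$$

which tends to $|y|^2/2$ as $\nu\to0$. Equation (8) and a Gaussian integral give

$$H(k/R,\,u/\theta)\to h(k,u)=\frac1{1+iu}\exp\Big(-\frac{|k|^2}{2(1+iu)}\Big). \tag{9}$$

In particular, $H(0,\omega)\to1/(1+i\omega\theta)$: **the learned delay filter has the same time constant as the input.** For Eq. (3), $\theta=\sqrt{\tau_\epsilon\tau_D}$. For temporally white rates filtered by an alpha-function PSP, $\theta$ is exactly the PSP time constant.

Davey et al. (2018a) describe a projection by its inter-laminar time $\tau_l=d/v$ and its radial time, here $\tau_r=\sqrt2R/v$. In these terms, learning imposes $\tau_r^2=2\tau_l\theta$. Large $d$ is the regime in which radial delay is usually neglected, but the field expands until that delay matters.

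### 3.3 Time constants in a deep network

Now stack layers $0,1,2,\dots$, with distance $d_n$ between layers $n-1$ and $n$. The layers are trained in turn from positive initial weights. All cells of layer $n$ acquire translates of the learned field $w_n$, with transfer function $H_n$. Their output passes through an exponential PSP with time constant $\tau_\epsilon>0$. Up to a gain that does not affect learned fields, the spectra obey

$$S_n(k,\omega)=S_{n-1}(k,\omega)\,\frac{|H_n(k,\omega)|^2}{1+\omega^2\tau_\epsilon^2}. \tag{10}$$

Let $\theta_n$ be the constant in (M) for $S_{n-1}$, and let $R_n=\sqrt{d_nv\theta_n}$. We measure the distance of $w_n$ from a Gaussian by

$$e_n=\int e^{|y|}|W_n-\gamma|\,dy,\qquad W_n(y)=\frac{R_n^2\,w_n(R_ny)}{\int w_n},\qquad\gamma(y)=\frac{e^{-|y|^2/2}}{2\pi}.$$

**Theorem 3.** *There is exactly one $\lambda>1$ with*

$$\lambda^2=\frac{\int V(u)\,du}{\int u^2V(u)\,du},\qquad V(u)=\frac1{(1+u^2)^2}\prod_{i\ge1}\frac1{1+\lambda^{-2i}u^2}. \tag{11}$$

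*Let the input from layer $0$ be monotone, with covariance integrable in $(z,t)$. For all $v,\tau_\epsilon,\delta>0$ there are $L$ and $n_0$ such that the following hold whenever $d_1\ge L$ and $d_{n+1}\ge Ld_n$ for all $n$.*

1. *Every $S_n$ satisfies (H) and (M). Every layer has a learned field, unique up to sign, and $e_n\le\delta$.*
2. *$|\theta_{n+1}/\theta_n-\lambda|\le\delta$ for all $n\ge n_0$.*
3. *If also $d_{n+1}/d_n\to\infty$, then $e_n\to0$, $\ \theta_{n+1}/\theta_n\to\lambda$, and for every $u$*

$$\frac{S_n(0,u/\theta_n)}{S_n(0,0)}\to\prod_{i\ge0}\frac1{1+\lambda^{-2i}u^2}. \tag{12}$$

Numerically, $\lambda\approx1.697$ (Appendix C.5). The right side of Eq. (12) is the power spectrum of the time-causal limit kernel of Lindeberg (2016). The ratio of time constants is a free parameter in that theory, whereas here learning determines it.

## 4 Discussion

In the model studied here, three assumptions of Linsker's network become consequences of finite conduction velocity: the connections are local, they are topographic, and for widely spaced layers their profile is Gaussian. Only second-order statistics of the input are used. The predicted radius $\sqrt{dv\theta}$ grows with the length of the projection and with the square root of the velocity. This distinguishes it from estimates that multiply a velocity by a time window.

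Theorem 3 also describes how the limit on temporal resolution found by Davey et al. (2018a) depends on depth. A cascade of $n$ identical first-order filters has a cut-off frequency of order $n^{-1/2}$. Under the conditions of part 3, learning gives a cut-off of $\lambda^{-n+o(n)}$, because slower input allows a layer to pool over a wider spread of delays, which slows its output further. Intrinsic time scales do increase along the cortical hierarchy (Murray et al., 2014), although we do not claim that this mechanism explains those measurements.

The results have several limits.

* They concern a linear continuum network with multiplicative normalisation. Hard bounds with subtractive constraints select weights differently (Miller and MacKay, 1994).
* Oriented fields require anisotropic input.
* For large $R$ the relevant eigenvalue differences are of order $R^{-2}$, so an anatomical limit on axonal spread could override the effect.
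* Theorem 3 requires rapidly increasing distances, and $L$ is not explicit. The case of equally spaced layers remains open.

# Appendix

Throughout, $K$ and $c$ denote positive constants that may change from line to line.

## A Derivation of localisation

### A.1 Preliminary bounds

Let $m(z)=2\int(1+|\omega|)^{5/2}|\hat C(z,\omega)|\,d\omega$. By (H), $\int e^{\alpha|z|}m\,dz\le K$. Since $C$ is even in $t$,

$$|\partial_t^jC|\le m\quad(j\le2),\qquad C(z,t)=C(z,0)+\tfrac12\partial_t^2C(z,0)t^2+O\big(m(z)|t|^{5/2}\big). \tag{13}$$

Thus $|Q(x,y)|\le m(x-y)$. For a disc $D$, truncating $m$ shows that $1_DQ$ is a norm limit of Hilbert–Schmidt operators. Hence $Q$ and $1_{D^c}Q1_{D^c}$ have the same essential spectrum.

We obtain decay by the weighted method of Agmon (1982). Let $Qw=\mu w$ with $w$ real. Let $\phi$ be bounded with Lipschitz constant $\beta\le\alpha/2$, and put $f=e^\phi w$. Symmetrising the identity $\langle e^{2\phi}w,(\mu-Q)w\rangle=0$ gives

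$$\langle f,(\mu-Q)f\rangle=\iint Q(x,y)\big[\cosh(\phi(x)-\phi(y))-1\big]f(x)f(y)\le K\beta^2\|f\|^2. \tag{14}$$

### A.2 Proof of Theorem 1

Put $\bar a(r)=\int C(z,rz_1)\,dz$. Monotonicity gives $\bar a'(r)<0$ for $r>0$. By dominated convergence, the row sums $U(x)=\int Q(x,y)\,dy$ tend to $\Lambda_\infty=\bar a(1/v)$ as $|x|\to\infty$. The kernel is positive and symmetric, so

$$\langle f,Qf\rangle\le\int Uf^2 . \tag{15}$$

The essential spectrum therefore lies in $(-\infty,\Lambda_\infty]$.

We next find spectrum above $\Lambda_\infty$. As for weak potential wells (Simon, 1976), it matters that the lamina is two-dimensional. Write $x=X+z/2$ and $y=X-z/2$. Then $\Delta(x)^2-\Delta(y)^2=2X\cdot z/v^2$, while convexity gives $\Delta(x)+\Delta(y)\ge2\Delta(X)$. Hence

$$|\Delta(x)-\Delta(y)|\le|\nabla\Delta(X)\cdot z|,\qquad Q(x,y)\ge C(z,\nabla\Delta(X)\cdot z).$$

Take $f(x)=\chi(x/N)$, where $\chi\ge0$ is smooth, compactly supported and equal to $1$ on the unit disc. The product $f(X+z/2)f(X-z/2)$ is even in $z$, so Taylor's formula gives

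$$\int\big|f(X+\tfrac z2)f(X-\tfrac z2)-f(X)^2\big|\,dX\le|z|^2\big(\|f\|\|D^2f\|+\|\nabla f\|^2\big)=K|z|^2 .$$

In two dimensions, this $K$ does not depend on $N$. Consequently

$$\langle f,Qf\rangle-\Lambda_\infty\|f\|^2\ge\int\big[\bar a(|\nabla\Delta|)-\bar a(1/v)\big]f^2\,dX-K .$$

The bracket is positive, and is asymptotic to $|\bar a'(1/v)|\,d^2/(2v|X|^2)$. The integral thus grows like $\log N$, and the right side is positive for large $N$.

The top of the spectrum, $\mu$, therefore exceeds $\Lambda_\infty$ and is an isolated eigenvalue. The kernel is strictly positive, so by the Perron–Frobenius argument $\mu$ is simple and its eigenfunction $w$ is positive. Since $Q$ commutes with rotations, $w$ is radial.

For decay, take $\phi=\beta\min(|x|,N)$ in Eq. (14). With Eq. (15), this gives $\int(\mu-U-K\beta^2)e^{2\phi}w^2\le0$. For small $\beta$, the first factor is at least $c$ outside a fixed disc. Hence $\int e^{2\phi}w^2$ is bounded independently of $N$, and we let $N\to\infty$.

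With equal delays, $Q$ is the Fourier multiplier $a(0,\xi)\ge0$. This function is real analytic, non-zero and vanishes at infinity, so its level sets are null. Let $\mu_0>0$ be its essential supremum on the set where the Fourier transform of $w(0)$ is non-zero. For every $\varepsilon>0$, the Fourier transform of the solution concentrates in $L^2$ on $\{\mu_0-\varepsilon<a(0,\cdot)\le\mu_0\}$. The measure of this set tends to zero with $\varepsilon$, which proves weak convergence to zero. ∎

## B Derivation of the receptive field shape

### B.1 Verification of (M)

By Eq. (13), $a$ is $C^2$. By the Riemann–Lebesgue lemma, $a\to0$ as $\xi\to\infty$, uniformly for bounded $p$. For the inequality in (M), it therefore suffices that $(0,\pm k_0)$ are the only maxima and are non-degenerate. The mixed derivatives vanish there because $a$ is even in $p$.

For a tuned input, $a$ is the average of $\hat q(\xi-\omega p)$ over a probability density in $\omega$. It can equal $\max\hat q$ only at $(0,\pm k_0)$. Differentiation gives $\partial_p^2a=-\kappa''(0)\,\partial_\xi^2a$ there.

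For a monotone input, $a(p,\xi)\le\bar a(|p|)\le\bar a(0)$, with equality throughout only at the origin. Both Hessians are multiples of the identity, and $A>0$. Moreover $-\partial_t^2C(z,0)\ge0$, and its integral over $z$ is $\int\omega^2S(0,\omega)\,d\omega>0$. Hence $-\partial_p^2a(0,0)>0$, and Eq. (7) follows.

### B.2 A lower bound

The rest of this appendix adapts the harmonic approximation of semiclassical analysis (Simon, 1983; Helffer and Sjöstrand, 1984) to the kernel in Eq. (4), using coherent states. Constants depend only on $\alpha,K_0,\eta$ and an upper bound for $v$, unless a subscript indicates otherwise.

By (H) and (M), $\theta$ and the eigenvalues of $A$ lie in $[c,K]$. From Eq. (1),

$$\nabla\Delta(x)=\frac{\theta x}{\sqrt{R^4+v^2\theta^2|x|^2}},\qquad|D^2\Delta|\le KR^{-2},\qquad|D^3\Delta|\le KR^{-4}. \tag{16}$$

We claim that, for $R\ge1$ and all $f\in L^2$,

$$c\int\min\Big\{R^2,\frac{|x|^2}{R^2}\Big\}|f|^2+cR^2\int\min\{1,\operatorname{dist}(\xi,\pm k_0)^2\}|\hat f|^2\le R^2\langle f,(\Lambda-Q)f\rangle+K\|f\|^2 , \tag{17}$$

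where $\hat f$ is the unitary Fourier transform.

Let $g_X(x)=(\pi R^2)^{-1/2}e^{-|x-X|^2/2R^2}$. With $z=x-y$ and $\bar x=(x+y)/2$, define

$$\tilde Q(x,y)=\int g_X(x)g_X(y)\,C(z,\nabla\Delta(X)\cdot z)\,dX=e^{-|z|^2/4R^2}\int g_X(\bar x)^2\,C(z,\nabla\Delta(X)\cdot z)\,dX.$$

The last integral is an average over a Gaussian with mean $\bar x$ and total variance $R^2$. The function being averaged has second derivatives in $X$ of size $O(m(z)(1+|z|^2)R^{-4})$. Also, $\Delta(x)-\Delta(y)=\nabla\Delta(\bar x)\cdot z+O(|z|^3R^{-4})$. Therefore

$$|Q-\tilde Q|(x,y)\le KR^{-2}(1+|z|^3)m(z),\qquad\text{so}\qquad\|Q-\tilde Q\|\le KR^{-2}.$$

By Plancherel's theorem,

$$\langle f,(\Lambda-\tilde Q)f\rangle=\iint\big[\Lambda-a(\nabla\Delta(X),\xi)\big]\,|\widehat{g_Xf}(\xi)|^2\,d\xi\,dX .$$

Apply (M) and the bound $|\nabla\Delta(X)|^2\ge c\min\{1,|X|^2/R^4\}$. The marginals of $|\widehat{g_Xf}(\xi)|^2$ are $|f|^2$ and $|\hat f|^2$, convolved with centred Gaussians of total variance $R^2$ and $R^{-2}$ respectively. The two weights in Eq. (17) are squares of functions with Lipschitz constants $1/R$ and $R$. Removing the convolutions therefore costs at most a factor $2$ and a term $K\|f\|^2$. This proves Eq. (17).

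### B.3 The limiting operator

For a Schwartz function $\psi$, let $J\psi(x)=R^{-1}e^{ik_0\cdot x}\psi(x/R)$. Then

$$\|R^2(\Lambda-Q)J\psi-J\mathcal H\psi\|\le K_\psi R^{-1/2},\qquad\mathcal H=\tfrac12(-\nabla\cdot A\nabla+y\cdot Ay). \tag{18}$$

To see this, put $x=Ry$ and write

$$QJ\psi(x)=R^{-1}e^{ik_0\cdot x}\int C(z,t)e^{-ik_0\cdot z}\psi(y-z/R)\,dz .$$

Here, by Eq. (16),

$$t=\Delta(x)-\Delta(x-z)=\theta\,y\cdot z/R+O\big((1+|y|^3)(1+|z|^2)R^{-2}\big).$$

Expand $C$ by Eq. (13) and $\psi$ to second order. The moments of $C(z,0)e^{-ik_0\cdot z}$ of orders $0$, $1$ and $2$ are $\Lambda$, $0$ and $A$. The second moment of $\partial_t^2C(z,0)e^{-ik_0\cdot z}$ is $-A/\theta^2$. The integral is thus $\Lambda\psi-R^{-2}\mathcal H\psi$ plus a remainder. As $\psi$ is Schwartz, the integrand of the remainder is bounded by $R^{-5/2}(1+|y|)^{-2}m(z)$ times a polynomial in $|z|$. This gives Eq. (18).

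In the principal axes of $A$, $\mathcal H$ is a sum of harmonic oscillators. The Hermite functions form an eigenbasis. The lowest eigenvalue, $\frac12\operatorname{tr}A$, is simple and has eigenfunction $e^{-|y|^2/2}$.

### B.4 Proof of Theorem 2

Let $\mu$ be the top of the spectrum. Equation (17), and Eq. (18) with $\psi=e^{-|y|^2/2}$, give

$$-K\le R^2(\Lambda-\mu)\le\tfrac12\operatorname{tr}A+o(1). \tag{19}$$

Applying Eq. (17) to functions supported in $|x|>R^2$ shows that the essential spectrum lies below $\Lambda-c$ for large $R$. Hence $\mu$ is an isolated eigenvalue.

Let $w$ be a learned field and $W(y)=Rw(Ry)$. Take $\phi=\beta\min(|x|/R,N)$ in Eq. (14), and combine it with Eqs. (17) and (19):

$$\int\big(c\min\{R^2,|x|^2/R^2\}-K_\beta\big)e^{2\phi}w^2\le0 .$$

As in Appendix A.2, it follows that for every $\beta$ and all large $R$,

$$\int e^{2\beta|y|}W^2\le K_\beta . \tag{20}$$

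Take any sequence with $R\to\infty$. If $k_0=0$, allow $C$ and $v$ to vary as in the theorem. Pass to a subsequence along which $A$ converges, $R^2(\Lambda-\mu)\to E$, and $\Phi_R=e^{-iRk_0\cdot y}W$ converges weakly to some $\Phi$.

By Eq. (20), $\hat\Phi_R$ is bounded in $H^1$, so it converges strongly on bounded sets. By Eq. (17), the mass of $|\hat W|^2$ at distance more than $r$ from $\pm Rk_0$ is at most $K/\min(R^2,r^2)$. Since $W$ is real, we obtain in $L^2$

$$W-2\operatorname{Re}(e^{iRk_0\cdot y}\Phi)\to0\quad(k_0\ne0),\qquad W\to\Phi\quad(k_0=0).$$

In either case $\Phi\ne0$.

Pairing Eq. (18) with $w$ gives $\langle\mathcal H\psi,\Phi\rangle=E\langle\psi,\Phi\rangle$ for every Hermite function $\psi$. Since $E\le\frac12\operatorname{tr}A$, the function $\Phi$ is a multiple of $e^{-|y|^2/2}$. Normalisation fixes $b$, and Eq. (20) upgrades the convergence to the weighted form in Eq. (8).

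The sequence was arbitrary, which gives both the full limit and its uniformity. When $k_0=0$, all learned fields are close to the same Gaussian up to sign. No two can be orthogonal, so $\mu$ is simple. ∎

## C Derivation of the hierarchy of time constants

Let $G(\omega)=S_0(0,\omega)$, normalised so that $G(0)=1$. The input covariance is non-negative and integrable, so $G$ is continuous and $S_0\le1$. Define

$$T(V)=\Big(\frac{\int V\,d\omega}{\int\omega^2V\,d\omega}\Big)^{1/2},\qquad V_n(\omega)=\frac{(1+\omega^2\tau_\epsilon^2)^{-n}}{(1+\omega^2\theta_n^2)^{2}\prod_{1\le j<n}(1+\omega^2\theta_j^2)} .$$

We shall show that the network approximately obeys

$$\theta_{n+1}=T(GV_n). \tag{21}$$

Call a positive sequence **regular** if $\theta_{j+1}\le K\theta_j$ and $\theta_{j-i}\le K\varrho^i\theta_j$ for all $j$ and $i\ge0$ in its range, for some $\varrho<1$.

### C.1 The recursion with an infinite past

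**Lemma 1.** *Any two regular solutions $(\theta_j)_{j\le0}$ of*

$$\theta_{j+1}=T\Big((1+\omega^2\theta_j^2)^{-2}\prod_{i\ge1}(1+\omega^2\theta_{j-i}^2)^{-1}\Big) \tag{22}$$

*are proportional.*

*Proof.* Let $V$ be the argument of $T$. Write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_2$ for averages with weights $V$ and $\omega^2V$. Then

$$\frac{\partial\log T}{\partial\log\theta_{j-i}}=m_i\big(\langle\phi_i\rangle_2-\langle\phi_i\rangle_0\big),\qquad\phi_i=\frac{\omega^2\theta_{j-i}^2}{1+\omega^2\theta_{j-i}^2},$$

where $m_0=2$ and $m_i=1$ otherwise. The bracket equals $\operatorname{Cov}_0(\omega^2,\phi_i)/\langle\omega^2\rangle_0$, which is positive because $\phi_i$ increases with $\omega^2$.

In units with $\theta_j=1$, regularity gives $e^{-K\omega^2}\le V\le K(1+\omega^2)^{-3}$. So the derivative is at least $c$ for $i=0$, and at most $K\varrho^{2i}$ for all $i$. The derivatives sum to $1$, because $T$ is homogeneous of degree one in the time constants.

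Let $\ell_j$ be the logarithm of the ratio of two regular solutions. It has bounded increments. Geometric interpolation between the solutions preserves regularity, and integrating along it gives

$$\ell_{j+1}=\sum_{i\ge0}p_{j,i}\,\ell_{j-i},\qquad\sum_ip_{j,i}=1,\qquad p_{j,0}\ge c,\qquad0\le p_{j,i}\le K\varrho^{2i}.$$

Consider the Markov chain that jumps from $j+1$ to $j-i$ with probability $p_{j,i}$. Start it at $n$, fix $r<n$, and let $Z$ be the first site it visits in $(-\infty,r]$. Then $\ell_n=\mathbb E\,\ell_Z$. Summing over the possible sites of departure gives

$$\mathbb P(Z<r-g)\le K\varrho^{2g}\qquad(g\ge0).$$

Hence $|\ell_n-\ell_r|\le K$, and $\ell$ is bounded.

Let $M=\sup\ell$, and fix $n$ and $g$. All values of $\ell$ from $n$ onwards are averages of values before $n$, so there is $r<n$ with $M-\ell_r\le c^g\varrho^{2g}$. Since $M-\ell_{j+1}\ge c(M-\ell_j)$, we have $M-\ell\le\varrho^{2g}$ on $[r-g,r]$. Thus $M-\ell_n\le K\varrho^{2g}$. Letting $g\to\infty$ gives $\ell_n=M$. ∎

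Comparing a regular solution with its own shift shows that it is geometric. If one exists, its ratio $\lambda>1$ solves Eq. (11). That solution is unique, since any solution $\lambda>1$ of Eq. (11) gives a regular solution of Eq. (22).

We use the following consequence repeatedly.

**(∗)** *Take sequences $(\theta_j)_{1\le j\le n}$ with $n\to\infty$ and $\theta_1$ fixed, regular with common constants. Suppose that, for each fixed $i\ge1$, Eq. (21) holds at index $n-i$ up to a factor $1+o(1)$. Then Eq. (22) has a regular solution, and $\theta_n/\theta_{n-1}\to\lambda$.*

Indeed, along subsequences $\theta_{n+j}/\theta_n$ converges for every $j\le0$. Regularity gives $n/\theta_n^2\to0$, so $G$ and the PSP factors tend to $1$ at $\omega=u/\theta_n$. By dominated convergence, each limit is a regular solution of Eq. (22).

### C.2 The exact recursion

**Lemma 2.** *The solution $\bar\theta_n$ of Eq. (21) with $\bar\theta_1=\theta_1$ is regular. Hence $\lambda$ exists and $\bar\theta_{n+1}/\bar\theta_n\to\lambda$.*

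*Proof.* Multiplying a weight by a decreasing function of $|\omega|$ makes $|\omega|$ stochastically smaller, and so increases $T$. Comparison with the factor $(1+\omega^2\tau_\epsilon^2)^{-n}$ shows that the probability measures proportional to $V_n$ and to $\omega^2V_n$ both concentrate at $0$. Thus $\bar\theta_{n+1}=(1+o(1))T(V_n)$.

The identity

$$\int\frac{d\omega}{(1+r^2\omega^2)(1+s^2\omega^2)}=\frac{\pi}{r+s} \tag{23}$$

and its derivative in $r$ give $T\big((1+r^2\omega^2)^{-2}(1+s^2\omega^2)^{-1}\big)^2=r^2+2rs$. Therefore

$$\bar\theta_{n+1}^2\ge(1-o(1))\big(\bar\theta_n^2+2\bar\theta_n\bar\theta_{n-1}\big).$$

This gives first $\bar\theta_{n+1}\ge(1-o(1))\bar\theta_n$, and then $\bar\theta_{n+1}\ge(\sqrt3-o(1))\bar\theta_{n-1}$. The second condition of regularity follows. It implies $e^{-Ku^2}\le V_n(u/\bar\theta_n)\le(1+u^2)^{-2}$, and so $\bar\theta_{n+1}\le K\bar\theta_n$. Now apply (∗). ∎

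### C.3 Estimates that are uniform in depth

Let $P_n$ be the following statement about the network. For each $j\le n$:

* $S_{j-1}$ is isotropic and satisfies (H) and (M) with $k_0=0$;
* layer $j$ has a unique learned field up to sign, which is radial and non-negative, and $e_j\le\delta$;
* if $j\ge2$, then $\theta_j/\theta_{j-1}$ is within a factor $e^{\pm\delta}$ of $\bar\theta_j/\bar\theta_{j-1}$.

For small $\delta$, $P_n$ makes $(\theta_j)_{j\le n}$ regular with constants independent of $n$, $\delta$ and $L$. In particular, $\theta_{j+1}\le K_1\theta_j$ for a fixed $K_1>1$. Put $R_0=1$ and $\nu_j=\sqrt{v\theta_j/d_j}$. For large $L$, both $\nu_j$ and $R_{j-1}/R_j$ are then at most $K/\sqrt L$ for $j\le n$. Define

$$\zeta_n=e_n+\nu_n+\frac{R_{n-1}}{R_n},\qquad G_n(u)=\frac{S_{n-1}(0,u/\theta_n)}{1+u^2\tau_\epsilon^2/\theta_n^2}.$$

**Lemma 3.** *Let $\delta$ be small and $L$ large, and assume $P_n$. Then the spectrum $S_n(k/R_n,u/\theta_n)$ satisfies (H) with $\alpha=1$, and (M) for all $p$ with $k_0=0$. The constants do not depend on $n$ or on the distances. With the same uniformity,*

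$$\theta_{n+1}/\theta_n-T\big(G_n(u)(1+u^2)^{-2}\big)\to0\qquad\text{as }\zeta_n\to0. \tag{24}$$

*Proof.* **Condition (H).** For $F(k)=\int f(z)e^{-ik\cdot z}dz$, put $\|F\|_r=\int e^{|z|/r}|f|\,dz$. This norm is submultiplicative and decreases with $r$. Each $W_j$ is a probability density with $\int e^{|y|}W_j\le K$. By Jensen's inequality,

$$\big\||H_j(\cdot,\omega)|^2\big\|_{R_n}\le e^{KR_j/R_n}\qquad(j\le n),$$

and the product of these bounds over $j$ is at most $K$.

At high frequencies the factors are much smaller. With $u'=\omega\theta_j$ and $\nu=\nu_j$,

$$\big\||H_j(\cdot,\omega)|^2\big\|_{R_j}=\int e^{|z|}\Big|\int W_j(y+z)W_j(y)\,e^{-iu'(\Delta_\nu(y+z)-\Delta_\nu(y))}dy\Big|\,dz .$$

Replacing $W_j$ by $\gamma$ changes this by at most $K\delta$. For $z\ne0$ the phase has no critical point in $y$, since $\Delta_\nu$ is strictly convex, and it depends smoothly on $\nu\in[0,1]$. Cutting off at large $|y|$ and integrating by parts shows that the inner Gaussian integral tends to zero as $|u'|\to\infty$, uniformly in $\nu$.

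By dominated convergence in $z$, there is thus a fixed $\Omega$ such that, for small $\delta$, the norm is at most $K_1^{-4}$ whenever $|\omega|\theta_j\ge\Omega$. With $u=\omega\theta_n$, this applies to at least $\min\{n,\log_{K_1}(|u|/\Omega)\}$ indices $j$. Equation (10) and (H) for $S_0$ now give

$$\|S_n(\cdot,\omega)\|_{R_n}\le\frac{K\min\{1,\ K_1^{-4n}+(\Omega/|u|)^4\}}{(1+\omega^2)^2}\le\frac K{(1+u^2)^2},$$

where the last step uses $|\omega|\ge|u|/(\theta_1K_1^n)$. This is (H).

**Condition (M).** The function $H_j(0,\cdot)$ is the characteristic function of a delay with variance at most $K\theta_j^2$. Hence

$$1-K\omega^2\theta_j^2\le|H_j(0,\omega)|^2\le1. \tag{25}$$

Together with regularity and the continuity of $G$, this gives $G_n\le1$ everywhere and $G_n\ge\frac12$ on a fixed interval $|u|\le u_0$.

By (H) at depth $n-1$, the first two $k$-derivatives of $S_{n-1}(k/R_n,\omega)$ are $O(R_{n-1}/R_n)$. For bounded $u$, the difference $H_n(k/R_n,u/\theta_n)-h(k,u)$ and its first two $k$-derivatives are $O(e_n+\nu_n)$, uniformly in $k$. Since $h$ decays like a Gaussian in $k$, it follows for bounded $u$ that

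$$\big\|S_n(\cdot/R_n,u/\theta_n)-G_n(u)|h(\cdot,u)|^2\big\|_{C^2}=O(\zeta_n).$$

Insert either of these two spectra in Eq. (6). The integrand and its first two $(p,\xi)$-derivatives are bounded by $K/(1+u^2)$. Therefore, as $\zeta_n\to0$, the growth rate $a$ of the rescaled $S_n$ differs by $o(1)$ in $C^2(\mathbb R^4)$ from

$$a_*(p,\xi)=\int\frac{G_n(u)}{1+u^2}\exp\Big(-\frac{|\xi-up|^2}{1+u^2}\Big)du .$$

The range $|u|\le u_0$ alone gives $a_*(0,0)-a_*(p,\xi)\ge c\min\{1,|p|^2+|\xi|^2\}$. The difference $a-a_*$ is even, so its gradient vanishes at the origin. For small $\zeta_n$, the same bound therefore holds for $a$ with constant $c/2$. Isotropy gives the second line of (M).

Finally, the traces of $-\partial_\xi^2a_*$ and $-\partial_p^2a_*$ at the origin are

$$4\int G_n(1+u^2)^{-2}du\qquad\text{and}\qquad4\int u^2G_n(1+u^2)^{-2}du .$$

Both lie in $[c,K]$, which proves Eq. (24). ∎

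### C.4 Proof of Theorem 3

Fix a small $\delta$. By Theorem 2, $P_1$ holds for large $L$.

Assume $P_n$, and measure length in units of $R_n$ and time in units of $\theta_n$. The next projection then has velocity $\nu_n\le1$, and its distance times its velocity equals $d_{n+1}/d_n$. By Lemma 3 and the uniform part of Theorem 2, layer $n+1$ has a unique learned field for large $L$. Moreover, $e_{n+1}\to0$ as $d_{n+1}/d_n\to\infty$, uniformly in $n$.

This field is radial by uniqueness. The covariance of layer $n$ is non-negative, being a convolution of the input covariance with positive measures. So $|w_{n+1}|$ is also a learned field, and we may take $w_{n+1}\ge0$. Only the condition on the ratio in $P_{n+1}$ remains to be checked.

Suppose that it fails for a sequence of networks with $L\to\infty$, at depths $n$ for which $P_n$ holds. By the preceding argument, $\max_{j\le n}\zeta_j\to0$. In the product that defines $G_j$, the factors $|H_i|^2$ with $j-i$ bounded are given by Eq. (9) up to $o(1)$. The remaining factors are controlled by Eq. (25) and regularity. Equation (24) and dominated convergence then yield

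$$\theta_{j+1}=(1+o(1))\,T(GV_j),\qquad\text{uniformly in }j\le n. \tag{26}$$

There are two cases.

* If $n$ is bounded along a subsequence, induction on $j$ gives $\theta_j\to\bar\theta_j$ for $j\le n+1$.
* If $n\to\infty$, then $(\theta_j)_{j\le n+1}$ is regular, since Lemma 3 bounds the last ratio above and below. By (∗), $\theta_{n+1}/\theta_n\to\lambda$. By Lemma 2, $\bar\theta_{n+1}/\bar\theta_n\to\lambda$ as well.

Both cases contradict the failure. Thus, for large $L$, $P_n$ holds for every $n$. With Lemma 2, and after decreasing $\delta$, this proves parts 1 and 2.

If $d_{n+1}/d_n\to\infty$, then $\zeta_n\to0$ as $n\to\infty$. Equation (26) then holds as $j\to\infty$, and (∗) gives $\theta_{n+1}/\theta_n\to\lambda$. Equation (12) follows from Eqs. (9), (10) and (25). ∎

### C.5 The value of $\lambda$

Let $s=1/\lambda$ and $D_j=\prod_{i=1}^j(1-s^{2i})$. By partial fractions, $\prod_{i\ge0}(1+s^{2i}u^2)^{-1}$ is a constant multiple of

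$$\sum_{j\ge0}\frac{(-1)^js^{j(j+1)}}{D_j\,(1+s^{2j}u^2)}.$$

Integrating term by term with Eq. (23) turns Eq. (11) into

$$\sum_{j\ge0}\frac{(-1)^js^{j^2}(1-s^{j+2})}{(1+s^j)\,D_j}=0 .$$

The sum is approximately $1.3\times10^{-4}$ at $s=0.589$ and $-3.0\times10^{-4}$ at $s=0.590$, giving $\lambda\approx1.697$.
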